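# A Short Proof of Linear Convergence of the PI Consensus Algorithm under the Restricted Secant Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti and Baranwal showed that the pre-conditioned proportional-integral (PI) consensus algorithm converges exponentially under the restricted secant inequality, and that its Euler discretization converges linearly. Their analysis, like related ones, designs and tunes a Lyapunov function with a cross term. We prove both theorems without constructing such a function. The distance to an equilibrium already shrinks by a fixed factor in each unit of time, because an affine function that is small on an interval has a small intercept and a small slope. The proof has no parameters to tune and no case distinctions. It applies to all positive gains, all positive definite pre-conditioners, and all initial states.

## I. Introduction

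Consider $m$ agents placed at the vertices of an undirected graph $\mathbb G$. Agent $i$ knows only its own cost $f_i:\mathbb R^d\to\mathbb R$ and exchanges information only with its neighbors $\mathcal N_i$. Together, the agents seek

$$
x_*\in\arg\min_{u\in\mathbb R^d} f(u),\qquad f(u)=\sum_{i=1}^m f_i(u). \tag{1}
$$

As in [1], we call $f$ the *aggregate cost*, and we call $F(x)=\sum_i f_i(x_i)$, for $x=(x_1,\dots,x_m)\in\mathbb R^{md}$, the *cumulative cost*.

The PI consensus algorithm is due to Wang and Elia [2]. With the local pre-conditioners $K_i$ introduced by Chakrabarti and Baranwal [1], and gains $\alpha,\beta>0$, it reads

$$
\begin{aligned}
\dot x_i&=K_i\Big(\sum_{j\in\mathcal N_i}(x_j-x_i)-\beta\sum_{j\in\mathcal N_i}(v_j-v_i)-\alpha\nabla f_i(x_i)\Big),\\
\dot v_i&=\beta K_i\sum_{j\in\mathcal N_i}(x_j-x_i).
\end{aligned} \tag{2}
$$

For convex costs and $K_i=I$, asymptotic convergence follows from passivity [3]. Exponential or linear rates are known under metric subregularity [4] and under strong convexity [5]. Yi et al. [6] replaced convexity by the *restricted secant inequality* (RSI) for the related PI algorithm, and noted without proof that a similar result could be obtained for (2) with $K_i=I$. The main results of [1], its Theorems 1 and 2, give exponential convergence of (2) and linear convergence of its Euler discretization when $F$ satisfies the RSI. They require $\alpha$ to be small and $\beta$ to lie in a suitable interval.

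The natural Lyapunov function for (2) is the *energy*, the squared weighted distance to an equilibrium. Its derivative vanishes whenever every $x_i$ equals $x_*$, however wrong $v$ may be. For this reason [1] draws only asymptotic stability from it. To obtain a rate, [1] uses a three-parameter quadratic form with a cross term, a lemma from [6], and a two-case feasibility check of four constraints. A second Lyapunov function and a switching argument then deal with the kernel of the Laplacian.

Cross terms also underlie [6], its recent stochastic extension [7], and the analysis of strongly convex primal-dual dynamics by Qu and Li [8]. In discrete time, Alghunaim and Sayed [9] give a short proof for convex costs. They analyze an alternating update and transfer the result through a change of variables that mixes the primal and dual states.

All of these Lyapunov arguments seek a strict decrease at every instant or every step. We ask for one only over a unit of time, and then the energy suffices. Our contributions are the following.

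- We prove both theorems of [1] from one elementary lemma (Lemma 1). Its proof uses the energy identity, one integration of each equation, and the equivalence of norms in finite dimension. The discrete-time theorem then follows from the usual error bound for Euler's method, which we also prove.
- Under the hypotheses of [1], the restrictions on $\alpha$ and $\beta$ disappear. If only the aggregate cost satisfies the RSI, the same proof works for every $\beta$ and every $\alpha$ below an explicit threshold (Remark 1).

The principle of deducing exponential decay from the energy lost over a time window is classical. It is used in adaptive control [10], [11], [12, Theorem 8.5] and for damped wave equations [13]. That exponential stability survives discretization with a small step is also well known [14]. The energy is the one in [1], [3], and restricting the dual error to a range space is standard, as in [9]. What we add is the observation that for (2) the window estimate reduces to a comparison with a straight line. No result from these references is used in the proofs.

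## II. Assumptions and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and SPD for symmetric positive definite. The Laplacian of $\mathbb G$ is $L$, and its smallest nonzero eigenvalue is $\underline\lambda_L$. We set $\tilde L=L\otimes I_d$ and $X_*=(x_*,\dots,x_*)\in\mathbb R^{md}$.

The hypotheses are those of [1].

**Assumption 1.** Problem (1) has a solution $x_*$.

**Assumption 2.** The costs $f_1,\dots,f_m$ are of class $C^1$.

**Assumption 3.** The undirected graph $\mathbb G$ is connected.

**Assumption 4.** The gradient $\nabla F$ is $L_f$-Lipschitz, and for some $\mu>0$ it satisfies the RSI

$$
(\nabla F(x)-\nabla F(X_*))^\top(x-X_*)\ge\mu\|x-X_*\|^2\qquad\text{for all }x\in\mathbb R^{md}. \tag{3}
$$

Convexity is not assumed, and $\nabla F(X_*)$ need not vanish. By Assumption 3, $\ker\tilde L$ consists of the consensus vectors $(u,\dots,u)$.

For the lemma, fix any inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^N$, with norm $|\cdot|$. For a pair $Z=(z,y)$, put $|Z|^2=|z|^2+|y|^2$. Given a self-adjoint linear map $A$ and a map $G:\mathbb R^N\to\mathbb R^N$ with $G(0)=0$, consider

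$$
\dot Z=\Phi(Z),\qquad \Phi(z,y)=\big(Ay-G(z),\,-Az\big). \tag{4}
$$

The field $\Phi$ takes its values in the subspace $\mathcal S=\mathbb R^N\times\operatorname{range}A$. Hence solutions and Euler iterates that start in $\mathcal S$ remain there. When $\Phi$ is Lipschitz, solutions are unique and exist for all time.

**Lemma 1.** *Suppose that $\Phi$ is $1$-Lipschitz and that, for some $\nu>0$,*

$$
\langle z,G(z)\rangle\ge\nu|z|^2\qquad\text{for all } z. \tag{5}
$$

*Then there is $\rho\in(0,1)$ such that, along every solution of (4) in $\mathcal S$, the norm $|Z(t)|$ is nonincreasing and $|Z(1)|\le\rho|Z(0)|$.*

*Proof.* Since $A$ is self-adjoint,

$$
\tfrac{d}{dt}|Z|^2=-2\langle z,G(z)\rangle\le-2\nu|z|^2 .
$$

Thus $|Z|$ is nonincreasing. With $D=\int_0^1|z(t)|\,dt$, the Cauchy–Schwarz inequality gives

$$
|Z(1)|^2\le|Z(0)|^2-2\nu D^2. \tag{6}
$$

For every $w$, both $|Aw|$ and $|G(w)|$ are at most $|\Phi(w,0)|\le|w|$. For $t\in[0,1]$, the equation for $y$ therefore gives $|y(t)-y(0)|\le D$. The equation for $z$ then shows that $z$ stays close to a straight line:

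$$
|z(t)-z(0)-tAy(0)|=\Big|\int_0^t\big[A(y(s)-y(0))-G(z(s))\big]\,ds\Big|\le 2D .
$$

By the triangle inequality,

$$
\int_0^1|z(0)+tAy(0)|\,dt\le 3D. \tag{7}
$$

The left side of (7) is a seminorm of $Z(0)\in\mathcal S$. If it vanishes, then $z(0)=0$ and $y(0)\in\ker A\cap\operatorname{range}A=\{0\}$. So it is a norm on the finite-dimensional space $\mathcal S$, and it is at least $c|Z(0)|$ for some $c\in(0,1]$ independent of the solution. Hence $D\ge c|Z(0)|/3$. Now (6) gives the claim with $\rho^2=1-2\nu c^2/9$, which is positive because $\nu\le1$. ∎

## III. Convergence of the PI Consensus Algorithm

Let each $K_i$ be SPD, and let $K$ be the block-diagonal matrix with blocks $K_1,\dots,K_m$. In stacked form, (2) becomes

$$
\dot x=-K\big(\tilde Lx-\beta\tilde Lv+\alpha\nabla F(x)\big),\qquad \dot v=-\beta K\tilde Lx. \tag{8}
$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\alpha,\beta>0$ be arbitrary. There are $C,r>0$ with the following property. For any $x(0),v(0)\in\mathbb R^{md}$, there is an equilibrium $(X_*,v_*)$ of (8) such that the error $Z=(x-X_*,\,v-v_*)$ satisfies*

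$$
\|Z(t)\|\le Ce^{-rt}\|Z(0)\|\qquad\text{for all }t\ge0 .
$$

*In particular, every $x_i(t)$ converges exponentially to $x_*$.*

*Proof.* We put (8) in the form (4). Take $\langle a,b\rangle=a^\top K^{-1}b$, and define

$$
A=\beta K\tilde L,\qquad g(z)=\nabla F(X_*+z)-\nabla F(X_*),\qquad G(z)=K\big(\tilde Lz+\alpha g(z)\big).
$$

The map $A$ is self-adjoint, because $\langle a,Ab\rangle=\beta a^\top\tilde Lb$. By (3),

$$
\langle z,G(z)\rangle=z^\top\tilde Lz+\alpha z^\top g(z)\ge\alpha\mu\|z\|^2, \tag{9}
$$

so (5) holds with $\nu=\alpha\mu\lambda_{\min}(K)$.

Since $\sum_i\nabla f_i(x_*)=0$, the vector $\nabla F(X_*)$ is orthogonal to $\ker\tilde L$ in the Euclidean sense. Hence $\beta\tilde Lv_*=\alpha\nabla F(X_*)$ has a solution $v_*$. We may add to $v_*$ any element of $\ker\tilde L=\ker A$. As $\mathbb R^{md}=\ker A\oplus\operatorname{range}A$, we can thus arrange that $v(0)-v_*\in\operatorname{range}A$. Then $Z(0)\in\mathcal S$, and substitution into (8) shows that $Z$ solves (4).

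By Assumption 4, $\Phi$ has a Lipschitz constant $\ell>0$ for the norm $|\cdot|$. Dividing $A$, $G$ and $\nu$ by $\ell$ only changes the unit of time, so we may assume $\ell=1$. Lemma 1, applied on consecutive unit intervals, gives

$$
|Z(t)|\le\rho^{\lfloor t\rfloor}|Z(0)| .
$$

The norms $|\cdot|$ and $\|\cdot\|$ are equivalent, and the theorem follows. ∎

The discrete-time algorithm of [1] is Euler's method for (8) with stepsize $h>0$:

$$
\begin{aligned}
x(k+1)&=x(k)-hK\big(\tilde Lx(k)-\beta\tilde Lv(k)+\alpha\nabla F(x(k))\big),\\
v(k+1)&=v(k)-h\beta K\tilde Lx(k).
\end{aligned} \tag{10}
$$

Over a unit of time it follows the flow with relative error $O(h)$, so it inherits the contraction.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\alpha,\beta>0$ be arbitrary. There are $\bar h,C',r'>0$ with the following property. For any $h\in(0,\bar h)$ and any $x(0),v(0)\in\mathbb R^{md}$, with $v_*$ chosen as above, the error $Z_k=(x(k)-X_*,\,v(k)-v_*)$ of (10) satisfies*

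$$
\|Z_k\|\le C'e^{-r'hk}\|Z_0\|\qquad\text{for all }k\ge0 .
$$

*In particular, every $x_i(k)$ converges linearly to $x_*$.*

*Proof.* We have $Z_{k+1}=Z_k+h\Phi(Z_k)$ and $Z_0\in\mathcal S$. Replacing $(\Phi,h)$ by $(\Phi/\ell,\ell h)$, we may again assume $\ell=1$. Set

$$
\bar h=\frac{1-\rho}{14},\qquad \theta=\frac{1+\rho}{2},\qquad n=\lceil 1/h\rceil,
$$

so that $1\le nh\le2$ for $h<\bar h$.

Let $Z(t)$ solve (4) with $Z(0)=Z_0$. By Lemma 1, $|\dot Z|\le|Z|\le|Z_0|$. Therefore

$$
|Z(t+h)-Z(t)-h\Phi(Z(t))|\le\int_0^h|Z(t+s)-Z(t)|\,ds\le h^2|Z_0| .
$$

The differences $\delta_k=|Z_k-Z(kh)|$ thus satisfy $\delta_0=0$ and $\delta_{k+1}\le(1+h)\delta_k+h^2|Z_0|$. Since $(1+h)^n\le e^2<8$,

$$
\delta_k\le h\big((1+h)^k-1\big)|Z_0|\le7h|Z_0|\qquad(0\le k\le n).
$$

By Lemma 1 again, $|Z_k|\le2|Z_0|$ for $k\le n$, and

$$
|Z_n|\le(\rho+7h)|Z_0|\le\theta|Z_0| .
$$

Restarting this argument every $n$ steps gives

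$$
|Z_k|\le2\theta^{\lfloor k/n\rfloor}|Z_0|\le4\theta^{hk/2}|Z_0| ,
$$

where we used $\lfloor k/n\rfloor\ge hk/2-1$ and $1/2\le\theta<1$. Equivalence of norms completes the proof. ∎

Theorems 1 and 2 contain the two theorems of [1]. The following remarks, in which $m\ge2$, are supplementary.

**Remark 1 (RSI for the aggregate cost only).** Inequality (3) was used only in (9), to obtain (5). Suppose it is known only at consensus vectors, which means that $f$ satisfies the RSI with constant $m\mu$. Then both theorems still hold for every $\beta>0$ and all SPD $K_i$, provided that

$$
0<\alpha<\frac{\mu\underline\lambda_L}{\mu^2+L_f^2}. \tag{11}
$$

To prove this we use the decomposition from [15, Proposition 3.6] and [6, Lemma 2]. Write $z=a+b$ with $a\in\ker\tilde L$ and $b\in\operatorname{range}\tilde L$, so that $\|z\|^2=\|a\|^2+\|b\|^2$. Then

$$
z^\top g(z)=a^\top g(a)+a^\top\big(g(z)-g(a)\big)+b^\top g(z)\ge\mu\|a\|^2-2L_f\|b\|\|z\| .
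$$

Condition (11) implies $\underline\lambda_L>\alpha\mu$. Using $z^\top\tilde Lz\ge\underline\lambda_L\|b\|^2$ and minimizing over $\|b\|$, we get

$$
\begin{aligned}
\langle z,G(z)\rangle&\ge\alpha\mu\|z\|^2+(\underline\lambda_L-\alpha\mu)\|b\|^2-2\alpha L_f\|b\|\|z\|\\
&\ge\alpha\Big(\mu-\frac{\alpha L_f^2}{\underline\lambda_L-\alpha\mu}\Big)\|z\|^2 .
\end{aligned}
$$

The last coefficient is positive by (11), so (5) holds.

**Remark 2 (Several minimizers).** Remark 1 of [1] states a variant for the set $X_{\rm sol}=\{(u,\dots,u):u\text{ solves (1)}\}$. It assumes that $\nabla F$ is constant on $X_{\rm sol}$, and that (3) holds with $X_*$ replaced by the projection of $x$ onto $X_{\rm sol}$.

This variant is already covered, because its hypotheses force the minimizer to be unique. Let $u,u'$ solve (1), and take $x=(u,u',\dots,u')$. Since $\nabla f_1(u)=\nabla f_1(u')$, the gradient $\nabla F(x)$ equals the constant value of $\nabla F$ on $X_{\rm sol}$. The left side of the projected inequality is then zero, so $x\in X_{\rm sol}$ and $u=u'$. The projected inequality therefore reduces to (3).

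**Remark 3 (An explicit rate).** The constant $c$ in Lemma 1 is easy to compute. Let $J$ be the left side of (7). Let $P_1$ and $P_2$ be the integrals of $z(0)+tAy(0)$ over $[0,\tfrac12]$ and $[\tfrac12,1]$. Then

$$
z(0)=3P_1-P_2,\qquad Ay(0)=4(P_2-P_1),
$$

so $|z(0)|\le3J$ and $|Ay(0)|\le4J$. If $\sigma\le1$ is the smallest nonzero eigenvalue of the normalized $A$, we may thus take $c=\sigma/5$. In the original unit of time, Theorem 1 holds with

$$
r=\frac{\alpha\mu\lambda_{\min}(K)}{225}\Big(\frac{\sigma_K}{\ell}\Big)^2,
$$

where $\sigma_K$ is the smallest nonzero eigenvalue of $\beta K\tilde L$. Up to the factor $h$, this eigenvalue is the effective connectivity that [1] uses to explain its experiments. We have not optimized the constants.

## IV. Conclusion

The energy that gives asymptotic stability of the PI consensus algorithm also gives its exponential rate. If little energy is lost over a unit of time, the primal error is small on average and moves almost along a straight line. The intercept and slope of that line determine the whole error, so little energy was present to begin with. This proves the continuous-time and discrete-time theorems of [1] for all positive gains, without a strict Lyapunov function.
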